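\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Th}{Th}
\begin{document}
\allowdisplaybreaks
\title[Certified estimation of expected spectra]{Complexity of certified estimation of the expected spectrum of Bernoulli random Schr\"odinger operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We show that certifying the expected normalized trace of the resolvent of a Schr\"odinger operator with i.i.d.\ $\pm1$ potential is equivalent, in the worst case and under polynomial time reductions, to doing so for an arbitrary symmetric random matrix $A_0+\sum_i\epsilon_iA_i$. This holds for graphs of bounded degree at any fixed rational disorder strength and real energies above the spectrum. It also holds for finite subsets of $\Z^3$ with Dirichlet boundary condition, complex energies, and disorder strength ranging over any fixed interval. A certification of polynomial cost would imply that $\mathrm{NP}$ does not have formulas of any fixed polynomial size. We also give a deterministic algorithm that finds the expected eigenvalue distribution on any graph with $n$ vertices, up to an error of $\delta$, at cost $(n/\delta)^{O(n^{2/3})}$.
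\end{abstract}
\maketitle

Let $G$ be a simple graph with $n$ vertices and let $\Delta$ be its Laplacian, that is, its adjacency matrix minus its degree matrix. Let $D$ be the diagonal matrix whose entries $\epsilon_v$ are independent and uniform on $\{-1,1\}$. For $\lambda>0$, the expected eigenvalue distribution of the random Schr\"odinger operator $\lambda D-\Delta$ is determined by the numbers
\begin{equation}\label{eq:main}
\E\tr[(\lambda D-\Delta-zI)^{-1}],
\end{equation}
where $\tr=\frac1n\Tr$. If $z$ stays at distance $\gamma$ from the spectrum, sampling estimates (\ref{eq:main}) up to an error of $\delta$ at a cost polynomial in $n$, $1/\gamma$ and $1/\delta$, but the answer may be wrong.

Boedihardjo \cite{B} asked what it costs to \emph{assert} such an estimation, that is, to prove it. For $z=-\lambda-\gamma$, which lies below the spectrum, he gave a procedure of cost $O(n^4\lambda^2\delta^{-2}\gamma^{-4})$ that finds a proof with probability $90\%$. His method rests on positivity of Fourier coefficients. It extends to $z$ outside the disc $|z-d|\le d+\lambda+\gamma$, where $d$ is the maximum degree, but the values of $z$ that resolve the eigenvalue distribution lie inside this disc.

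In this paper, we show that inside the disc the problem is, in the worst case over $G$, as hard as the same problem for an arbitrary symmetric random matrix $A_0+\sum_i\epsilon_iA_i$. For example, take $\lambda=1$ and $\|\Delta\|\le18$, so that the spectrum lies in $[-1,19]$. The case $z=-1-\gamma$ is covered by \cite{B}. A method of polynomial cost for $z=19+\gamma$ would handle every such random matrix. It would also certify the acceptance probability of every Boolean formula, and hence yield new lower bounds in circuit complexity. The same holds for the Anderson--Bernoulli model on finite subsets of $\Z^3$, with $z$ complex and $\lambda$ ranging over any fixed interval. (See Theorem \ref{thm1} and Remark \ref{rem1}.)

We also show that one can do much better than averaging over all $2^n$ potentials. For every graph, the expected eigenvalue distribution can be computed deterministically at cost $(n/\delta)^{O(n^{2/3})}$. For the Cayley graph of $(\Z/N\Z)^2$, the example treated in \cite{B}, the cost is $(N/\delta)^{O(N)}$. (See Theorem \ref{thm2} and Example \ref{ex}.)

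There are three obstacles to Theorem \ref{thm1}. First, each $\epsilon_v$ occurs in only one entry of $\lambda D-\Delta$, so random bits have to be copied. The corresponding task for connectivity in bond percolation is impossible, even approximately \cite{GZ}. We copy a bit by comparing the size of a random set of vectors with the dimension of the space. Second, every vertex carries disorder of constant strength, so no part of the operator is reliable. We build reliable parts from supercritical percolation clusters. Third, on $\Z^3$ the relevant energy is inside the spectrum, where unwanted resonances may occur. We control them by averaging over $\lambda$.

We know of no earlier hardness result for asserting (\ref{eq:main}) up to an inverse polynomial error. Hardness results for the local density of states, such as \cite[Appendix C]{CC}, concern one succinctly described matrix of exponential size. Here each matrix is easy to diagonalize, and all of the difficulty is in the expectation. The systems of equations used below are a variant of the span programs of Karchmer and Wigderson \cite{KW}, whose relation to spectra of bipartite graphs is due to Reichardt and \v{S}palek \cite{RS}. The graphs are modelled on the flat band lattices of Lieb \cite{L} and Mielke \cite{M}, which were studied with disorder in \cite{CPS}.

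Throughout this paper, $[n]=\{1,\ldots,n\}$, all input numbers have rational real and imaginary parts, and cost means the number of bit operations. The \emph{size} $s$ of an instance is an integer bounding its bit length, $1/\gamma$, $1/\delta$ and the absolute values of its numbers. One problem \emph{reduces} to another if a deterministic algorithm of cost $s^{O(1)}$ solves it from arbitrary valid answers to instances of the other of size $s^{O(1)}$. For finite $\Lambda\subset\Z^3$, the Dirichlet Laplacian $\Delta_\Lambda$ is the adjacency matrix of the subgraph induced on $\Lambda$ minus $6I$. Our main result is as follows.

\begin{theorem}\label{thm1}
Fix rational numbers $\lambda_0>0$ and $0<\lambda_1<\lambda_2$. In each of the following problems, $\delta>0$ is part of the input and the stated number is to be found up to an error of $\delta$.
\begin{itemize}
\item[(A)] Given real symmetric matrices $A_0,\ldots,A_m$ and $z$ with $\operatorname{Im}z=\gamma>0$, find
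\[\E\tr[(A_0+\epsilon_1A_1+\cdots+\epsilon_mA_m-zI)^{-1}],\]
where the $\epsilon_i$ are independent and uniform on $\{-1,1\}$.
\item[(B)] Given a simple graph with $\|\Delta\|\le18$ and $\gamma>0$, find
\[\E\tr[(\lambda_0D-\Delta-zI)^{-1}],\qquad z=18+\lambda_0+\gamma.\]
\item[(C)] Given a finite set $\Lambda\subset\Z^3$, $\lambda\in[\lambda_1,\lambda_2]$ and $z$ with $\operatorname{Im}z=\gamma>0$, find
\[\E\tr[(\lambda D-\Delta_\Lambda-zI)^{-1}].\]
\item[(F)] Given a Boolean formula over $\wedge,\vee,\neg$, find the fraction of assignments that satisfy it.
\end{itemize}
Then {\rm(A)}, {\rm(B)} and {\rm(C)} reduce to one another, and {\rm(F)} reduces to each of them.
\end{theorem}

\begin{remark}\label{rem1}
An algorithm that asserts an estimation may give up, but may never give a wrong answer. One can require it to be deterministic and never give up, or to give up with probability at most $10\%$ as in \cite{B}, or merely to have one successful run on each input. Reductions preserve polynomial cost in all three senses. (In the second, repeat each call.)

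Murray and Williams \cite{MW} proved the following, which we state for the class of formulas. Suppose that for some $c>0$ a nondeterministic algorithm of cost $O(2^{(1-c)m})$, given a formula of size $2^{cm}$ in $m$ variables, accepts if the formula is unsatisfiable and rejects if at least a quarter of the assignments satisfy it. Then for every $k$, some language in $\mathrm{NP}$ has no formulas of size $n^k$. By Theorem \ref{thm1}, this conclusion follows if (B) or (C) can be asserted at polynomial cost in any of the three senses. To our knowledge, the best lower bound proved so far is $n^{3-o(1)}$ \cite{H}.

In the other direction, (A) can be solved by sampling. So all four problems have deterministic algorithms of polynomial cost under the circuit hardness hypothesis of \cite{IW}.
\end{remark}

\begin{remark}
Theorem \ref{thm1} concerns the worst case over graphs and sets $\Lambda$. It makes no claim about tori, about subsets of $\Z^2$, or about (C) with a single value of $\lambda$. The graphs constructed for (B) have maximum degree $16$. Thus for small $\gamma$ the point $z$ is inside the disc excluded in \cite{B}, although it is outside the spectrum.
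\end{remark}

We now prepare the proof. The integer $s$ is fixed throughout a reduction, and we may assume that it exceeds any given constant. The notation $o(1)$ refers to $s\to\infty$.

A \emph{system} consists of real unknowns $x=(x_u)$, one of which is the \emph{output} $x_\star$, and equations $Mx=0$ with integer coefficients. Some unknowns carry a \emph{label}, which is one of the literals $b_i,\neg b_i$ in bits $b_1,\ldots,b_m$. Given the bits, an unknown is \emph{frozen} if it has a label and that label is false. Put
\[\rho(x)=\|Mx\|_1+\sum_{u\text{ frozen}}|x_u|+2^{-s}\|x\|_1.\]
For $W\ge1$, we say that the system
\begin{itemize}
\item \emph{accepts} if $Mx=0$ has a solution that vanishes on the frozen unknowns and satisfies $x_\star=1$ and $\|x\|_\infty\le W$;
\item \emph{rejects} if $|x_\star|\le W\rho(x)$ for all $x$.
\end{itemize}
In all our systems, $m$, $W$ and the dimensions and entries of $M$ are $s^{O(1)}$. Hence no system does both, but it may do neither. We compose only a bounded number of constructions, and each increases these bounds polynomially. We therefore suppress $W$: when one system is said to accept or reject whenever another does, a polynomial increase of $W$ is allowed. A system is \emph{monotone} if no label is negated, and \emph{simple} if moreover no label is used twice.

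Given two systems on disjoint unknowns, with outputs $x'$ and $x''$, their conjunction is formed by adding a new output and the equations $x_\star=x'=x''$. Their disjunction uses $x_\star=x'+x''$ instead. The conjunction accepts if both accept and rejects if one rejects. The disjunction accepts if one accepts and rejects if both reject. Neither operation increases $W$, because the contributions of the two parts to $\rho$ add up. A single unknown represents a literal if it is labelled, the constant true if it is not, and the constant false if it is equated to $0$. So any monotone formula of size $s^{O(1)}$ can be applied to systems. We use this for the threshold function $\Th_l$, which is true when at least $l$ of its inputs are true. It has monotone formulas that can be constructed in polynomial time \cite{AKS}.

To \emph{control} an unknown $x_u$ by a system $\cT$, we remove its label, adjoin a copy of $\cT$ on new unknowns, and equate $x_u$ to the output of that copy. If $\cT$ accepts, any value of $x_u$ extends to the copy. If $\cT$ rejects, then $|x_u|\le W\rho(x)$. Thus $x_u$ behaves as an unfrozen unknown in the first case and as a frozen one in the second.

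The bits have \emph{bias} $q$ if they are independent and each is true with probability $q$. A \emph{$\beta$-evaluation} of a system $\cS$ at bias $q$ is any number in the interval
\[[\,\PP(\cS\text{ accepts})-\beta,\ 1-\PP(\cS\text{ rejects})+\beta\,].\]

\begin{lemma}\label{lem1}
Problems {\rm(A)} and {\rm(F)} reduce to finding $\beta$-evaluations of monotone systems at bias $\frac12$, with $1/\beta=s^{O(1)}$.
\end{lemma}

\begin{proof}
We first allow negated labels. For (F), push the negations to the leaves and form the system of the resulting formula.

For (A), round the entries of the $A_i$ and the real and imaginary parts of $z$ up to multiples of $s^{-6}$. By the resolvent identity, the answer changes by at most $\delta/2$. Now multiply the data by $s^6$. Their real and imaginary parts become integers, and $K=A_0+\sum_i\epsilon_iA_i-zI$ satisfies $\|K^{-1}\|\le1$. Put $g=s^8$. It suffices to find $\E f$ up to $O(1/g)$, where $f$ is the real or imaginary part of a diagonal entry $(K^{-1})_{jj}$. The two cases are alike, so we take the real part.

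Let $\theta\in[-1,1]$ be a multiple of $1/g$, and let $t_0=2gs$. Take real unknowns $u_0,\ldots,u_{t_0}$, with output $u_0$. For $0\le t<t_0$ and $i\in[m]$, take complex vectors of unknowns $\psi_t,\psi_{t,i}^+,\psi_{t,i}^-$, split into real and imaginary parts. Label $\psi^{\pm}_{t,i}$ by the statement $\epsilon_i=\pm1$. The equations are
\begin{gather*}
\psi_t=\psi_{t,i}^++\psi_{t,i}^-,\qquad
(A_0-zI)\psi_t+\sum_iA_i(\psi_{t,i}^+-\psi_{t,i}^-)=u_te_j,\\
2g\,u_{t+1}=(2g-g\theta)u_t+g\operatorname{Re}\psi_t(j).
\end{gather*}
When the frozen unknowns vanish, they say that $K\psi_t=u_te_j$ and $u_{t+1}=\alpha u_t$, where $\alpha=1+(f-\theta)/2$.

If $f\le\theta$, then $0\le\alpha\le1$ and the system accepts. For an arbitrary vector $x$ of values of the unknowns, $\|K^{-1}\|\le1$ gives $|u_{t+1}-\alpha u_t|\le s^{O(1)}\rho(x)$. If $f\ge\theta+1/g$, then $\alpha^{t_0}\ge2^s$, so
\[|u_0|\le2^{-s}|u_{t_0}|+\sum_{t<t_0}|u_{t+1}-\alpha u_t|\le s^{O(1)}\rho(x)\]
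and the system rejects. A $\frac1g$-evaluation therefore lies between $\PP(f\le\theta)-\frac1g$ and $\PP(f\le\theta+\frac1g)+\frac1g$. Since $\E f=1-\int_{-1}^1\PP(f\le\theta)\,d\theta$, these evaluations determine $\E f$ up to $O(1/g)$.

We remove the negations with the slice functions of Berkowitz \cite{Be}. Let $\cS$ be a system in $m$ bits and let $|b|$ be the number of true bits. For $0\le l\le m$, form $\cS_l$ by controlling each unknown labelled $\neg b_i$ by $\Th_l((b_{i'})_{i'\ne i})$. This function equals $\neg b_i$ when $|b|=l$. The monotone system
\[(\cS_l\wedge\Th_l(b))\vee\Th_{l+1}(b)\]
accepts if $|b|>l$ and rejects if $|b|<l$. If $|b|=l$, it accepts or rejects whenever $\cS$ does. So if $\pi_l$ is a $\beta$-evaluation of it, then $\sum_l(\pi_l-\PP(|b|>l))$ is an $(m+1)\beta$-evaluation of $\cS$.
\end{proof}

The next lemma is the device for copying a bit. Slightly fewer than $k$ random vectors in $\R^k$ stay away from a given subspace of small dimension, while slightly more than $k$ span all of it. The window between the two cases is much narrower than $\sqrt k$, the fluctuation of a Poisson count with mean $k$.

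\begin{lemma}\label{lem2}
Let $h\ge2$ be an integer and $k=h^8$. At cost $h^{O(1)}$ one can compute a list $\xi_1,\ldots,\xi_N\in\{-1,1\}^k$ with the following property. If $v_1,v_2,\ldots$ are drawn independently and uniformly from the list, then with probability $1-O(1/h)$:
\begin{itemize}
\item[(i)] for all real numbers $x_a$ and $y_i$,
\[\max_{a\le h}|x_a|\le k\Big\|\sum_{a\le h}x_ae_a-\sum_{i\le k-2h}y_iv_i\Big\|_2;\]
\item[(ii)] every $w\in\R^k$ can be written as $\sum_{i\le k+h^3}y_iv_i$ with $\max_i|y_i|\le k\|w\|_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a list of length $k^{O(1)}$ on which the coordinates are uniform and $36$-wise independent \cite[Chapter 16]{AS}. Let $v$ be drawn from it and let $P$ be an orthogonal projection of rank $h$. Then $\|Pv\|_2^2-h=\sum_{a\ne a'}P_{aa'}v(a)v(a')$ has second moment at most $2h$. Its $18$th moment is the same as for independent signs, so it is $O(h^9)$ by hypercontractivity \cite[Theorem 9.21]{O}. Hence $\PP(\|Pv\|_2<1)=O(h^{-9})$.

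For $i\le k-2h$, the span of $e_1,\ldots,e_h$ and the other $v_{i'}$, $i'\le k-2h$, has codimension at least $h$ and is independent of $v_i$. By a union bound, with probability $1-O(1/h)$ every such $v_i$ is at distance at least $1$ from the corresponding span. On this event, each $|y_i|$ is at most the norm appearing in (i). Looking at the $a$th coordinate then gives (i).

Condition on $v_1,\ldots,v_{k-2h}$ in this event. Let $U$ be their span, and now let $P$ be the projection onto $U^\perp$, which has rank $2h$. Let $\Sigma$ be the average of $Pv_iv_i^{\mathsf T}P$ over the next $h^3$ vectors. In the Hilbert--Schmidt norm,
\[\E\|\Sigma-P\|_{\mathrm{HS}}^2\le h^{-3}\,\E\|Pv\|_2^4\le h^{-3}(4h^2+4h).\]
So $\Sigma\ge P/2$ with probability $1-O(1/h)$. In that case, give these $h^3$ vectors the coefficients $y_i=h^{-3}\langle v_i,\Sigma^{-1}Pw\rangle$, with the inverse taken on $U^\perp$. By the Cauchy--Schwarz inequality, $\sum|y_i|\le\sqrt2\|w\|_2$. The remainder $w-\sum y_iv_i$ lies in $U$ and has norm at most $(1+\sqrt{2k})\|w\|_2$. By the previous paragraph, this norm bounds its coefficients in the basis $v_1,\ldots,v_{k-2h}$.
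\end{proof}

A \emph{test at bias $p$} is a procedure that takes a simple system and answers yes or no. It must answer yes if the system accepts with probability at least $1-1/s$ at bias $p$, and no if it rejects with probability at least $1-1/s$. The bias available to us will be a percolation probability, so the next lemma must not use its value.

\begin{lemma}\label{lem3}
Let $p_0>0$ be a rational constant. Given a test at an unknown bias $p\in[p_0,\frac12]$, one can find a $\beta$-evaluation at bias $\frac12$ of any monotone system, for $1/\beta=s^{O(1)}$, deterministically at cost $s^{O(1)}$.
\end{lemma}

\begin{proof}
Let $\cS$ be a monotone system in $m$ bits. Put $\beta'=\beta/(7m)$ and $R=\lceil s/\beta'^2\rceil$. For $0\le l\le R$, let $\cS^{(l)}$ be $\Th_l$ applied to $R$ copies of $\cS$ on disjoint sets of bits. Define $\mathcal B^{(l)}$ in the same way from the system $\mathcal B$ that consists of one labelled unknown. Let $s_1$ bound the number of unknowns in each of these systems, and apply Lemma \ref{lem2} with $h=\lceil s^2s_1/\beta'\rceil$. Put
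\[\ell=\lceil\log_2(2N)\rceil,\qquad\mu=-N\log(1-p^\ell).\]
Then $p_0^\ell\le\mu\le1$ and $p_0^{-\ell}=s^{O(1)}$.

Let $\cT$ be one of the systems $\cS^{(l)},\mathcal B^{(l)}$, and let $r\le\lceil2kp_0^{-\ell}\rceil$ be a positive integer. We form a simple system $\cT[r]$ by doing the following for each bit $b_i$ used in $\cT$. Let $x_1,\ldots,x_{h'}$, where $h'\le h$, be the unknowns labelled $b_i$. Remove their labels, and add unknowns $y_1,\ldots,y_N$ and the equations
\begin{equation}\label{eq:copy}
\sum_{a\le h'}x_ae_a=\sum_{\nu\le N}y_\nu\xi_\nu.
\end{equation}
Control each $y_\nu$ by a disjunction of $r$ conjunctions of $\ell$ bits, with all these bits new and distinct.

At bias $p$, the $N$ controlling formulas are true independently, each with probability $1-e^{-r\mu/N}$. So the set of $\nu$ whose formula is true has the law of the set of indices obtained in $Y$ independent uniform draws from $[N]$, where $Y$ is Poisson with mean $r\mu$. Couple it with such draws, and declare $b_i$ true if $Y\ge k$. The bits $b_i$ so defined have bias $q_r=\PP(Y\ge k)$.

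Whatever the mean, $\PP(Y=j)\le j^{-1/2}$ for $j\ge1$. Thus with probability $1-O(1/h)$, we have $|Y-k|>h^3$ and both conclusions of Lemma \ref{lem2} hold. Suppose this happens. If $b_i$ is true, then by (ii) any values of the $x_a$ extend to a solution of (\ref{eq:copy}) that is at most polynomially larger and uses only $y_\nu$ with true formulas. If $b_i$ is false, then (i) gives $|x_a|\le s^{O(1)}\rho$, since the $y_\nu$ with false formulas are at most $s^{O(1)}\rho$. Therefore, outside an event of probability $O(s_1/h)\le1/(2s)$, the system $\cT[r]$ accepts or rejects whenever $\cT$ does.

Let $P_+$ and $P_-$ be the probabilities that $\cS$ accepts and rejects at bias $q_r$. By Chebyshev's inequality, $\cS^{(l)}$ accepts with probability at least $1-1/(4s)$ if $l/R\le P_+-\beta'$. It rejects with at least that probability if $l/R\ge1-P_-+\beta'$. Hence, if $l$ is the largest index for which the test answers yes on $\cS^{(l)}[r]$, then $l/R$ is a $2\beta'$-evaluation of $\cS$ at bias $q_r$. The same procedure applied to $\mathcal B$ finds $q_r$ up to $2\beta'$.

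It remains to choose $r$. The derivative of $\PP(Y\ge k)$ with respect to the mean is $\PP(Y=k-1)$. So, with $q_0=0$, we have $0\le q_r-q_{r-1}\le(k-1)^{-1/2}\le\beta'$. Also $q_r\ge\frac12$ for the largest allowed $r$, because then $r\mu\ge2k$. Thus some $r$ has $|q_r-\frac12|\le\beta'$. Trying every $r$, we find one whose estimate is within $3\beta'$ of $\frac12$, and for it $|q_r-\frac12|\le5\beta'$. The laws of $m$ bits at biases $q_r$ and $\frac12$ then differ by at most $5m\beta'$ in total variation. So our evaluation of $\cS$ at bias $q_r$ is a $\beta$-evaluation at bias $\frac12$.
\end{proof}

We next realize a simple system on a graph in which every unknown is frozen with probability $\frac12$. Bond percolation on $\Z^3$ with parameter $\frac12$ is supercritical, and we use two standard facts about it.
\begin{itemize}
\item[(P1)] With a probability $\vartheta>0$, the origin has an infinite open path inside the octant $\{0,1,2,\ldots\}^3$ \cite{GM}.
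\item[(P2)] There are $C,c>0$ such that for even $L\ge s$, the configuration restricted to $\{0,\ldots,L\}^3$ has two distinct clusters of $\ell^\infty$-diameter at least $s$ with probability at most $CL^6e^{-cs}$. (See \cite[Section 7.4, in particular Lemma 7.104]{G} and \cite[Theorem 3.1]{P}.)
\end{itemize}

Let $\Gamma$ be a bipartite graph, with its vertices called \emph{odd} and \emph{even}, and let $\star$ be an odd vertex. For a function $x$ on the odd vertices and an even vertex $w$, put $(Bx)(w)=\sum_{v\sim w}x_v$. Give all vertices independent uniform signs $\epsilon_v$. Let $\cN(\Gamma)$ be the system $Bx=0$, with output $x_\star$, in which $x_v$ is frozen when $\epsilon_v=1$.

\begin{lemma}\label{lem4}
There is a rational constant $p_0>0$ with the following property. From a simple system $\cS$ one can construct, at cost $s^{O(1)}$, bipartite graphs $\Gamma_1$ and $\Gamma_2$ of maximum degree at most $6$. For each $\Gamma\in\{\Gamma_1,\Gamma_2\}$ there is a bias $p\in[p_0,\frac12]$, depending on $s$ but not on $\cS$, such that with $\cS$ taken at bias $p$,
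\begin{align*}
\PP(\cN(\Gamma)\text{ accepts})&\ge p_0\,\PP(\cS\text{ accepts})-o(1),\\
\PP(\cN(\Gamma)\text{ rejects})&\ge\PP(\cS\text{ rejects})-o(1).
\end{align*}
Moreover:
\begin{itemize}
\item[(a)] $\Gamma_1$ is an induced subgraph of $\Z^3$. With probability $1-o(1)$, there is $x$ with entries in $\{0,\pm1\}$ such that $x_\star=1$ and $Bx=\pm e_w$ for an even vertex $w$ with $\epsilon_w=1$.
\item[(b)] $\Gamma_2$ has no $4$-cycles and $\star$ has degree $2$ in it. Its even vertices have weights $r_w\in\{6,12\}$ with $\sum_{w\sim v}r_w=18$ for every odd vertex $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Add a new unknown, labelled by a new bit, equate it to the output, and make it the output. The new system accepts when $\cS$ accepts and the new bit is true, and it rejects when $\cS$ rejects. Next, replace each term $cx_u$ by $\pm$ a sum of $|c|$ new unlabelled unknowns, each equated to $x_u$. We now have a simple system whose matrix $M$ has entries in $\{0,\pm1\}$. Let it have $m_1$ rows and $m_2$ columns.

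\emph{Step 1: a layout on the square grid.} A \emph{cell} is a unit square of $\Z^2$, named by its centre. A \emph{junction} is an unknown together with a point $c\in\Z^2$ and a set $J\subset\{-1,1\}^2$. For each $(\sigma,\tau)\in J$, the junction occurs with coefficient $\tau$ in the equation of the cell $c+\frac12(\sigma,\tau)$. Put $c_{ij}=(i+j,i-j)$. For $j\in[m_2]$, place the following junctions at $c_{ij}$.
\begin{itemize}
\item A junction $u_{ij}$ for $0\le i\le m_1+1$. Its set contains $(1,1)$ if $i\le m_1$, contains $(-1,-1)$ if $i\ge1$, and contains $(-M_{ij},M_{ij})$ if $i\in[m_1]$ and $M_{ij}\ne0$.
\item A junction $u'_{ij}$ for $i\in[m_1]$, with set $\{(-1,1),(1,-1)\}$.
\end{itemize}
For $0\le i\le m_1$, the cell $c_{ij}+\frac12(1,1)$ has the equation $u_{ij}-u_{i+1,j}=0$. The other cells in use form, for each $i\in[m_1]$, a chain $c_{ij}+\frac12(1,-1)$, $0\le j\le m_2$. In this chain, $u'_{ij}$ occurs with opposite signs in two consecutive cells, and $u_{ij}$ has total coefficient $M_{ij}$. So the equations of the chain add up to $\sum_jM_{ij}u_{ij}=0$. When this holds, they can be solved for the $u'_{ij}$ by taking partial sums. Let $u_{0j}$ inherit the label of the $j$th unknown, and let it be the output if that unknown is. Then the junction system accepts or rejects whenever the system with matrix $M$ does.

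\emph{Step 2: the graphs.} Let $L=10s^2$. Replace each cell in use by a \emph{block}, which is the grid graph $\{0,\ldots,L\}^3$ with every edge subdivided once. The grid points, called \emph{nodes}, are even and the midpoints are odd. For a node $w$, put $\chi(w)=(-1)^{w_1+w_2+w_3}$.

A \emph{connector} for a junction with data $(c,J)$ is the following tree. It has an even centre, joined to two odd \emph{hubs} $v_1$ and $v_{-1}$. For each $(\sigma,\tau)\in J$ it has a \emph{leg}. This is a path from $v_\tau$, through a new even vertex and a new odd vertex, to a node of the block of the cell $c+\frac12(\sigma,\tau)$. That node is called a \emph{port}. For a connector of height $t$, it is the node $(\frac{1-\sigma}2L,\frac{1-\tau}2L,t)$.

Each unlabelled junction gets $s$ connectors. Their heights are $4s(2l-1)$ for a junction $u_{ij}$ and $8sl$ for a junction $u'_{ij}$, where $l\in[s]$. Each labelled junction gets one connector, of height $4s$. This defines $\Gamma_1$. The vertex $\star$ is the hub $v_{-1}$ of the connector of the output.

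Let $k_\tau$ be the number of legs at $v_\tau$. By Step 1, $|k_1-k_{-1}|\le1$. To obtain $\Gamma_2$, give each connector with $k_1\ne k_{-1}$ one more leg, at the hub that has fewer. If there are $n'$ new legs, they end at the ports $(0,0,4sl)$, $l\in[n']$, of one additional block, which has side $4s(n'+1)$. We assign an equation to this block by the same rule: a junction whose connectors have a new leg at $v_\tau$ occurs with coefficient $\tau$. The coefficients of each junction now sum to zero over all blocks. So the new equation is minus the sum of the old ones, and adding it does not affect acceptance or rejection.

In both graphs, every port has $\chi=1$, and distinct ports of a block are at $\ell^\infty$-distance at least $4s$.

\emph{Step 3: percolation.} Call an edge of a grid open if its midpoint is not frozen. A port is \emph{long} if an open path in its block joins it to a node at $\ell^\infty$-distance $s$. This depends only on the edges within distance $s$ of the port, and it has probability at least $\vartheta$ by (P1). A connector \emph{works} if none of its odd vertices is frozen and all its ports are long. Different connectors work independently, each with probability at least $2^{-6}\vartheta^4$. Let $p_0$ be a positive rational number below this bound.

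Every labelled junction has $J=\{(1,1)\}$, and the neighbourhoods of radius $s$ of all ports are congruent. So the connectors of labelled junctions work with a common probability $p\in[p_0,\frac12]$, which depends only on $s$ and on which of the two graphs we use. Declare a label true if its connector works. These bits have bias $p$. By (P2) and a union bound, the following event $\mathcal G$ has probability $1-o(1)$: every unlabelled junction has a working connector, and in each block all long ports lie in one open cluster.

Suppose that $\mathcal G$ holds and the junction system accepts, and take a solution that shows this. For each junction with value $a\ne0$, choose one working connector. Put $-\tau a$ on its hub $v_\tau$, and $\tau a$ on the odd vertex of each leg at $v_\tau$. Then $Bx=0$ except at the ports in use. These ports are long, and in each block the values of $Bx$ on them sum to zero, by the equation of that block. In each block that has such ports, fix one of them, $w_0$. For every other one $w$, with value $a'$, add $-a',a',-a',\ldots$ to the midpoints of an open path from $w$ to $w_0$. The path has an even number of edges because $\chi(w)=\chi(w_0)$, so this moves the value $a'$ from $w$ to $w_0$. At the end $Bx=0$, the frozen unknowns vanish, $x_\star=1$ and $\|x\|_\infty\le s^{O(1)}$. Thus $\cN(\Gamma)$ accepts.

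Suppose instead that the junction system rejects. Let $x$ be any function on the odd vertices. Write $\approx$ for equality up to $s^{O(1)}\rho(x)$, with $\rho$ taken in $\cN(\Gamma)$. Give each junction the value $\sum x_{v_{-1}}$, summed over its connectors. By the equations at the even vertices of a connector, the odd vertex of a leg at $v_\tau$ has value $\approx\tau x_{v_{-1}}$. In the sum of $\chi(w)(Bx)(w)$ over the nodes of a block, the midpoints cancel and only the legs remain. Hence every equation of the junction system holds in the sense of $\approx$.

Now consider a frozen junction. Its only connector does not work. If one of its odd vertices is frozen, its value is $\approx0$. Otherwise one of its ports is not long. The open cluster of that port contains no other port, and all edges leaving the cluster have frozen midpoints. Summing $\chi(w)(Bx)(w)$ over the cluster shows that the value of the leg, and hence of the junction, is again $\approx0$. Finally, the $\ell^1$ norm of the junction values is at most $\|x\|_1$. Since the junction system rejects, $x_\star\approx0$. Thus $\cN(\Gamma)$ rejects, and both probability bounds are proved.

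\emph{Step 4: properties {\rm(a)} and {\rm(b)}.} For the cell with lower left corner $c$, put the node $w$ at $((2L+4)c+(2,2),0)+2w$, and put the midpoints in between. For a connector at $c$ of height $t$, put the centre at $((2L+4)c,2t)$. Relative to the centre, put $v_\tau$ at $(0,\tau,0)$ and the two new vertices of the leg $(\sigma,\tau)$ at $(\sigma,\tau,0)$ and $(2\sigma,\tau,0)$. The port is then at $(2\sigma,2\tau,0)$. In these relative coordinates, the first two coordinates of every block vertex have absolute value at least $2$. Also, different connectors are far apart. So the only adjacencies in $\Z^3$ are the edges of $\Gamma_1$.

In $\Gamma_1$, the connector of the output is a path from $\star$ to its port. With probability $1-o(1)$, the block of this port has a node $w$ with $\epsilon_w=1$. Continue the path to $w$, and put $1,-1,1,\ldots$ on its odd vertices. This proves (a).

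In $\Gamma_2$, blocks have girth $8$, and a cycle not contained in a block passes through two legs. So there are no $4$-cycles. The vertex $\star$ is adjacent to the centre and to one leg. The two hubs of a connector have the same number $k'\in\{1,2\}$ of legs. Give weight $18-6k'$ to the centre, weight $6$ to the new even vertices of legs, weight $12$ to nodes with $\chi=1$ and weight $6$ to nodes with $\chi=-1$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Problem (C) is a special case of (A). So is (B) after adding $i\delta\gamma^2/2$ to $z$, which changes the answer by at most $\delta/2$. By Lemmas \ref{lem1} and \ref{lem3}, it remains to carry out a test, at the bias $p$ of Lemma \ref{lem4}, using (B) and using (C).

Let $\cS$ be a simple system. Take $\Gamma=\Gamma_2$ for (B) and $\Gamma=\Gamma_1$ for (C). For $4^{-s}\le\eta\le1/s$, we shall define a random real symmetric matrix $T$ with $\eta I\le T\le\eta^{-2}I$. We shall show that
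\[\Phi=(T^{-1})_{\star\star}=\max_{x\ne0}\frac{x_\star^2}{\langle x,Tx\rangle}\]
has the following properties, where $W_1=s^{O(1)}$ does not depend on $\eta$.
\begin{itemize}
\item[(I)] If $\cN(\Gamma)$ accepts, then $\Phi\ge(W_1\eta)^{-1}$. If it rejects, then $\Phi\le W_1$.
\item[(II)] With probability $1-o(1)$, we have $\Phi\ge1/W_1$.
\item[(III)] From answers to the problem in question, $\E\log\Phi$ can be found up to $O(1)$ at cost $(s/\eta)^{O(1)}$.
\end{itemize}

These properties give the test. Take $\eta=s^{-\kappa}$, with the constant integer $\kappa$ so large that $W_1\le\eta^{-p_0/4}$. Put $X=\log\Phi/\log(1/\eta)$, so that $-2\le X\le1$. If $\cS$ accepts with probability at least $1-1/s$, then Lemma \ref{lem4}, (I) and (II) give $\E X\ge\frac34p_0-o(1)$. If $\cS$ rejects with probability at least $1-1/s$, then $\E X\le\frac14p_0+o(1)$. By (III), we can find $\E X$ up to $o(1)$ and compare it with $p_0/2$.

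Below, $Q=(I+D)/2$ is the projection onto the vertices with $\epsilon_v=1$.

\emph{Problem {\rm(B)}.} Attach new leaves to each even vertex $w$ of $\Gamma_2$ until its degree is $r_w$. Let $G$ be the graph on the odd vertices and the new leaves, in which two vertices are adjacent if they have a common even neighbour. Since there are no $4$-cycles, $G$ is an edge disjoint union of cliques, one of size $r_w$ for each $w$. Hence
\[-\langle x,\Delta x\rangle=\sum_w\Big[r_w\sum_{v\sim w}x_v^2-\Big(\sum_{v\sim w}x_v\Big)^2\Big],\]
where the inner sums include the leaves. By Lemma \ref{lem4}(b),
\begin{equation}\label{eq:form}
\langle x,(18I+\Delta)x\rangle=\sum_w\Big(\sum_{v\sim w}x_v\Big)^2+\sum_w\sum_{\text{leaves }v\sim w}(18-r_w)x_v^2.
\end{equation}
In particular $\|\Delta\|\le18$. Put
\[T(\gamma)=18I+\Delta+2\lambda_0Q+\gamma I,\qquad T=T(\eta).\]
Since $D$ and $-D$ have the same law, $-\E\tr[T(\gamma)^{-1}]$ is the number in (B).

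If $\cN(\Gamma_2)$ accepts, extend a solution that shows this by zero on the leaves. Then $\langle x,Tx\rangle=\eta\|x\|_2^2\le s^{O(1)}\eta$. For arbitrary $x$, let $x'$ be its restriction to the odd vertices. From (\ref{eq:form}), $18-r_w\ge6$ and $2^{-s}\le\sqrt\eta$, we get $\rho(x')\le s^{O(1)}\langle x,Tx\rangle^{1/2}$. These two bounds give (I). Property (II) holds because $\Phi\ge1/\|T\|$ and $\|T\|=O(1)$.

For (III), construct $G'$ and $T'$ in the same way from $\Gamma_2$ with $\star$ deleted, keeping the weights. Then $G'$ has two more leaves than $G$. Use the same signs on common vertices. By (\ref{eq:form}), deleting the rows and columns of these two leaves from $T'$ gives the same matrix $T''$ as deleting the row and column of $\star$ from $T$. Again by (\ref{eq:form}), the $2\times2$ Schur complement of $T''$ in $T'$ lies between $6I$ and $\|T'\|I$. By Cramer's rule,
\[\log\Phi=\log\det T''-\log\det T=\log\det T'-\log\det T+O(1).\]
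If $G$ has $n$ vertices, then $\log\det T(n)=n\log n+O(1)$, so
\[\E\log\det T=n\log n-n\int_\eta^n\E\tr[T(\gamma)^{-1}]\,d\gamma+O(1).\]
The integrand has Lipschitz constant $\eta^{-2}$. So a Riemann sum with $(n/\eta)^{O(1)}$ terms, each obtained from (B) with $\delta=n^{-2}$, gives $\E\log\det T$ up to $O(1)$. The same applies to $T'$.

\emph{Problem {\rm(C)}.} Let $\Lambda$ be the vertex set of $\Gamma_1$, let $n=|\Lambda|$, and let $A$ be the adjacency matrix. Let $Q_1$ and $Q_2$ be the parts of $Q$ on the odd and even vertices. On the odd vertices, put
\[T=Q_1+\eta I+B^{\mathsf T}(Q_2+\eta I)^{-1}B.\]
If $Bx=0$ and $Q_1x=0$, then $\langle x,Tx\rangle=\eta\|x\|_2^2$. For all $x$, we have $\rho(x)\le s^{O(1)}\langle x,Tx\rangle^{1/2}$, because $(Q_2+\eta I)^{-1}\ge I/2$. This gives (I). The vector in Lemma \ref{lem4}(a) has $\langle x,Tx\rangle\le2n+1$, which gives (II).

For (III), we make the coupling constant complex, as in the method of spectral averaging (see, e.g., \cite{AW}). Fix the signs. For $\operatorname{Im}t\ge0$, put
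\[\psi=(A+tQ+i\eta I)^{-1}e_\star,\qquad F(t)=\psi_\star.\]
Then $F$ is holomorphic, and
\[\operatorname{Im}F(t)=-(\operatorname{Im}t)\|Q\psi\|_2^2-\eta\|\psi\|_2^2<0.\]
At $t=i$, eliminating the even vertices from $A+iQ+i\eta I$ leaves the Schur complement $iT$. So $|F(i)|=\Phi$.

The function $\log(iF)$ is holomorphic and its imaginary part is bounded by $\pi/2$. Transfer it to the unit disc, with $i$ going to $0$. By Parseval's identity, its real and imaginary parts have the same variance on each circle centred at $0$. Fatou's lemma now gives
\[\int_\R\big(\log|F(t)|-\log\Phi\big)^2\,\frac{dt}{\pi(1+t^2)}\le\frac{\pi^2}4.\]
This holds for every choice of the signs. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:avg}
\E\log\Phi=\frac1{\lambda_2-\lambda_1}\int_{\lambda_1}^{\lambda_2}\E\log|F(2\lambda)|\,d\lambda+O(1),
\end{equation}
where the constant depends only on $\lambda_1$ and $\lambda_2$.

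Let $H_\Lambda=\lambda D-\Delta_\Lambda$ and $z_\gamma=6-\lambda+i\gamma$. Then $H_\Lambda-z_\eta I=-A+2\lambda Q-i\eta I$. Changing the sign of the basis vectors at even vertices and taking the complex conjugate turns this into $A+2\lambda Q+i\eta I$. So by Cramer's rule,
\[\log|F(2\lambda)|=\log|\det(H_{\Lambda\setminus\{\star\}}-z_\eta I)|-\log|\det(H_\Lambda-z_\eta I)|.\]
Both terms are Lipschitz in $\lambda$ with constant $2n/\eta$. Moreover,
\begin{align*}
&\E\log|\det(H_\Lambda-z_\eta I)|\\
&\qquad=n\log n-n\int_\eta^n\operatorname{Im}\E\tr[(H_\Lambda-z_\gamma I)^{-1}]\,d\gamma+O(1),
\end{align*}
and likewise for $\Lambda\setminus\{\star\}$. Riemann sums in $\lambda$ and $\gamma$ with $(n/\eta)^{O(1)}$ terms, each obtained from (C) with $\delta=n^{-2}$, therefore give the right side of (\ref{eq:avg}) up to $O(1)$. This proves (III) and the theorem.
\end{proof}

The reductions above increase the size polynomially, so they leave room for algorithms of cost $\exp(n^c)$ with $c<1$. The next result provides one. The reason is that the rest of the graph acts on a small set of vertices through only a few real parameters. Impagliazzo, Meka and Zuckerman \cite{IMZ} used short descriptions of subfunctions in a similar way to construct pseudorandom generators. The repeated halving in the proof follows Chazelle and Matou\v{s}ek \cite{CM}.

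\begin{theorem}\label{thm2}
Let $G$ be a graph with $n\ge2$ vertices. Suppose that its vertices are given as a disjoint union of $r$ linearly ordered sets, and that every initial segment of each set has at most $b$ vertices with a neighbour outside the segment, where $1\le b\le n$. Let $\lambda>0$ be rational and $0<\delta<1$. Let $N_\epsilon(E)$ be the fraction of the eigenvalues of $\lambda D-\Delta$ that are at most $E$. Then a deterministic algorithm finds a list $\mathcal L$ of sign vectors such that
\[\sup_{E\in\R}\Big|\E N_\epsilon(E)-\frac1{|\mathcal L|}\sum_{\epsilon\in\mathcal L}N_\epsilon(E)\Big|\le\delta.\]
Its cost is $(n/\delta)^{O(b^2+r)}$ times a polynomial in the bit length of the input.
\end{theorem}

\begin{proof}
Write $H=\lambda D-\Delta$, let $H_S$ be its principal submatrix on a set $S$, and let $\nu$ denote the number of negative eigenvalues. For an initial segment $S$, let $\partial S$ be the set of its vertices that have a neighbour outside $S$. Consider the functions
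\begin{equation}\label{eq:phi}
\phi_{E,Y}:\{-1,1\}^S\to[0,1],\qquad\phi_{E,Y}(\epsilon)=\tfrac1n\,\nu(H_S-EI+Y),
\end{equation}
where $E\in\R$ and $Y$ is a real symmetric matrix supported on $\partial S\times\partial S$.

Let $m=\lceil n/\delta\rceil^{C}$, where $C$ is a large constant integer. We claim that from any list of $2m$ points of $\{-1,1\}^S$ one can select $m$ points so that the average of every $\phi_{E,Y}$ changes by at most $\delta/n$.

By Descartes' rule of signs, the value of $\nu$ on a symmetric matrix is determined by the signs of the coefficients of its characteristic polynomial. So the restriction of $\phi_{E,Y}$ to the list is determined by the signs of at most $2mn$ polynomials of degree at most $n$ in $(E,Y)$, which has at most $b^2+1$ coordinates. The realizable sign conditions of $k$ polynomials of degree at most $n$ in $l$ variables number $(kn)^{O(l)}$, and they can be listed at cost $(kn)^{O(l)}$ times a polynomial in the bit length of the coefficients \cite[Chapter 13]{BPR}. Thus we can list all $(mn)^{O(b^2)}$ restrictions.

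Pair the points and keep one from each pair at random. By Hoeffding's inequality, the average of a given restriction changes by more than $\delta/n$ with probability at most $2\exp(-2m\delta^2/n^2)$. For large $C$, these probabilities sum to less than $\frac12$. The method of conditional expectations \cite[Chapter 16]{AS} then finds a good selection at cost $(mn)^{O(b^2)}$. This proves the claim.

For each of the $r$ ordered sets, start with $m$ copies of the empty assignment. Extend each assignment in both ways to the next vertex, halve the list by the claim, and repeat. Let $\mathcal L$ be the product of the $r$ final lists. It has $m^r$ elements, and the total cost is as stated.

Performing the $n$ halvings one at a time, with all signs not yet treated kept uniform, transforms the uniform law on $\{-1,1\}^n$ into the uniform law on $\mathcal L$. A halving changes only the law of the signs on one segment $S$, and these signs are independent of the others both before and after it. Condition on the signs outside $S$. For all $E$ outside a finite set, $N_\epsilon(E)=\frac1n\nu(H-EI)$, and the inertia formula for Schur complements gives
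\[\nu(H-EI)=\nu(H_{S^c}-EI)+\nu(H_S-EI+Y),\]
where $Y=-H_{S,S^c}(H_{S^c}-EI)^{-1}H_{S^c,S}$. This matrix is supported on $\partial S\times\partial S$ and does not depend on the signs in $S$. So $N_\epsilon(E)$ is a constant plus one of the functions (\ref{eq:phi}), and the halving changes its expected value by at most $\delta/n$. Summing over the halvings proves the bound for all but finitely many $E$. Right continuity gives it for the rest.
\end{proof}

\begin{example}\label{ex}
Fix a rational $\lambda>0$. For an arbitrary graph, divide the vertices into $O(n^{2/3})$ sets of size at most $\lceil n^{1/3}\rceil$. Then the cost in Theorem \ref{thm2} is $(n/\delta)^{O(n^{2/3})}$. By integration by parts, the average over the same list gives (\ref{eq:main}) up to an error of $\pi\delta/\operatorname{Im}z$, for every $z$ in the upper half plane.

For the Cayley graph of $(\Z/N\Z)^d$, with $d$ fixed, use boxes of side at most $\ell$, each in lexicographic order. Then $b=O(\ell^{d-1})$ and $r=O((N/\ell)^d)$. With $n=N^d$ and $\ell=\lceil n^{1/(3d-2)}\rceil$, the cost is
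\[(n/\delta)^{O(n^{(2d-2)/(3d-2)})}.\]
In particular, the expected eigenvalue distribution on $(\Z/N\Z)^2$ can be asserted, uniformly in the energy, at cost $(N/\delta)^{O(N)}$, whereas direct averaging uses $2^{N^2}$ potentials.
\end{example}

\end{document}
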